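\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathbf{e}}
\newcommand{\y}{\mathbf{y}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arccosh}{arccosh}

\title{A note on the limits of block-diagonal Schur-complement preconditioning for SPD matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Southworth and Olivier showed by example that, for $2\times2$ block matrices, a block-diagonal preconditioner containing the exact Schur complement $S_{22}$ may be no faster than block Jacobi, and that one containing an approximate Schur complement may keep pace with its block-triangular counterpart. How far can these two effects go? This note gives sharp answers for symmetric positive definite matrices, in exact arithmetic and in the energy norm. (i) If conjugate gradients with the exact, unscaled Schur complement reaches a tolerance in $k$ iterations, then block Jacobi reaches it in $2k/\sqrt3+\mathcal{O}(k^{1/3})$ iterations, whatever the spectrum, dimension, and tolerance. The constant $2/\sqrt3$ and the order of the second term are both optimal. (ii) For the approximations $S_{22}+\eps A_{21}A_{11}^{-1}A_{12}$ with fixed $\eps>0$, the ratio of block-diagonal to block-triangular iteration counts lies asymptotically between $2$ and $1+1/\eps$, and both ends are sharp. The bounds hold for worst-case counts, and also for each initial guess that satisfies the first block row. Finally, a one-dimensional diffusion problem is shown to attain the constant $2/\sqrt3$ in the limit of mesh refinement.
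\end{abstract}

\section{Block preconditioners for SPD matrices}\label{sec:intro}

Let $A\mathbf{x}=\mathbf{b}$ be a real linear system in which
\[
A=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix}
\]
is symmetric positive definite (SPD). The diagonal blocks may have different sizes. Write $S_{22}:=A_{22}-A_{21}A_{11}^{-1}A_{12}$. We use the family of Schur-complement approximations tested by Southworth and Olivier \cite[Section 2.1]{SO},
\[
S_\eps:=S_{22}+\eps A_{21}A_{11}^{-1}A_{12},\qquad \eps\ge0,
\]
and the associated block-diagonal, block-triangular, and block-LDU preconditioners
\[
D_\eps:=\begin{bmatrix}A_{11}&\mathbf0\\\mathbf0&S_\eps\end{bmatrix},\quad
L_\eps:=\begin{bmatrix}A_{11}&\mathbf0\\A_{21}&S_\eps\end{bmatrix},\quad
U_\eps:=L_\eps^T,\quad M_\eps:=L_\eps D_\eps^{-1}U_\eps .
\]
Thus $D_0$ contains the exact Schur complement and $D_1$ is block Jacobi. In \cite{SO} these are called $D_+$ and $\widehat D_+$.

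Arithmetic is exact throughout. Fix a tolerance $\delta\in(0,1)$, and let $\Pi_k$ be the set of real polynomials $p$ with $\deg p\le k$ and $p(0)=1$. For a preconditioner $P$ and an initial error $\e\ne\mathbf0$, define
\[
N(P;\e):=\min\{k:\ \|p(P^{-1}A)\e\|_A\le\delta\|\e\|_A\text{ for some }p\in\Pi_k\}.
\]
For SPD $P$ this is the number of preconditioned conjugate gradient (CG) iterations. For other $P$ it is the count of the Krylov method that is optimal in the same norm. The \emph{worst-case} count is the maximum over $\e$.

We call $\e$ \emph{reduced} if the initial guess satisfies the first block row. This is the case for the guess $[A_{11}^{-1}\mathbf b_1;\mathbf0]$, for every right-hand side. Reduced errors have the form $\e=H\y$ with $H:=[-A_{11}^{-1}A_{12};I]$, and
\begin{equation}\label{eq:norm}
AH=[\mathbf0;S_{22}],\qquad \|H\y\|_A=\|\y\|_{S_{22}},\qquad \|[\mathbf z;\y]\|_A\ge\|\y\|_{S_{22}}\quad\text{for all }\mathbf z .
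\end{equation}
Put $T_\alpha:=S_\alpha^{-1}S_{22}$, whose spectrum lies in $(0,1]$. Let $\nu_\alpha$ be the CG count for $S_{22}$ with preconditioner $S_\alpha$ and initial error $\y$.

We write $N(P)$ and $\nu_\alpha$ without the initial error, under the following convention. \emph{Unless one reading is specified, a relation between counts is asserted both for worst-case counts and for the counts belonging to any one reduced error $H\y$.}

Worst-case CG counts were characterized by Greenbaum \cite{Gr}. If $\Sigma$ is the spectrum of the preconditioned operator, the worst-case count is the least $k$ for which $E_k(\Sigma):=\min_{p\in\Pi_k}\max_\Sigma|p|$ is at most $\delta$. Moreover, if $|\Sigma|>k$, there is a set $J\subseteq\Sigma$ of $k+1$ points with
\begin{equation}\label{eq:green}
\frac1{E_k(\Sigma)}=\sum_{\mu\in J}\ \prod_{\mu'\in J\setminus\{\mu\}}\frac{\mu'}{|\mu'-\mu|}.
\end{equation}

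The singular value decomposition of $A_{11}^{-1/2}A_{12}A_{22}^{-1/2}$ gives a block-diagonal congruence that changes none of the counts. It turns $A$ into a direct sum of \emph{coupled blocks}
\begin{equation}\label{eq:normal}
\begin{bmatrix}1&\gamma\\\gamma&1\end{bmatrix},\qquad 0<\gamma<1,\qquad s:=1-\gamma^2,
\end{equation}
and \emph{uncoupled} $1\times1$ blocks equal to $1$. All the preconditioners split in the same way. On a coupled block $S_{22}=s$ and $S_\eps=s+\eps(1-s)$. We assume this form in the proofs.

Southworth, Sivas, and Rhebergen \cite{SSR} showed that block-triangular and block-LDU iterations are governed by the preconditioned Schur complement. We need the following energy-norm version.

\begin{proposition}[Block-triangular and block-LDU preconditioners]\label{prop:tri}
For $\eps>0$ and $P\in\{L_\eps,U_\eps,M_\eps\}$, we have $\nu_\eps\le N(P)\le\nu_\eps+\lceil1/(2\eps)\rceil$.
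\end{proposition}

\begin{proof}
In all three cases the second block of $p(P^{-1}A)H\y$ is $p(T_\eps)\y$, so \eqref{eq:norm} gives the lower bound.

On a coupled block let $t=s/(s+\eps(1-s))$, and use the $A$-orthonormal basis $[1;0]$, $[-\gamma;1]/\sqrt s$. Then $M_\eps^{-1}A=\diag(1,t)$, and $L_\eps^{-1}A=\left[\begin{smallmatrix}1&c\\0&t\end{smallmatrix}\right]$ with $c^2=t(1-t)/\eps$. The matrix of $U_\eps^{-1}A$ is the transpose of the latter. Let $r=\lceil1/(2\eps)\rceil$ and $p(\lambda)=(1-\lambda)^rq(\lambda)$. Then $p(P^{-1}A)$ vanishes on uncoupled blocks, and on a coupled block
\[
\|p(P^{-1}A)\|_A^2\le q(t)^2(1-t)^{2r-1}(1-t+t/\eps)\le q(t)^2(1-t^2)^{2r-1}\le q(t)^2 .
\]
Now take $q$ optimal for the Schur-complement problem.
\end{proof}

For block-diagonal preconditioners the known comparisons are more special. If $A_{22}=\mathbf0$, an exact Schur complement gives termination in three steps \cite{MGW,Ip}, and an approximate one takes about twice as many steps as block-triangular preconditioning \cite{FRSW}. Block Jacobi obeys a similar factor-two rule \cite{Reid,SSR}. For SPD matrices, block Jacobi minimizes the condition number among SPD block-diagonal preconditioners with two blocks \cite{ELS}, and Mandel \cite{Ma} compared the condition numbers of block-diagonal and Schur-complement preconditioning. Condition numbers give only upper bounds on iteration counts, so they cannot show that one preconditioner needs nearly as many iterations as another.

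The closest work is \cite{SO}, which computes the spectra of $D_0^{-1}A$ and $D_1^{-1}A$ and compares iteration counts experimentally. Its Example 2.2 suggests that SPD matrices profit little from an exact Schur complement. We are not aware of an earlier sharp comparison of the counts for $\eps\ne1$ that covers all spectra.

Section \ref{sec:main} gives such comparisons. They rest on an exact correspondence between block-diagonal and Schur-complement iterations, which leads to Lorentz's problem on incomplete polynomials \cite{Lo,SV,KL}. Section \ref{sec:disc} discusses the results and their hypotheses, Section \ref{sec:proofs} contains the proofs, and Section \ref{sec:app} treats a diffusion problem.

\section{Sharp bounds for block-diagonal preconditioning}\label{sec:main}

The first theorem determines the largest possible gain over block Jacobi. The exact Schur complement is the case $\eps=0$, where $1/\theta=2/\sqrt3\approx1.155$.

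\begin{theorem}[Comparison with block Jacobi]\label{thm:jac}
Let $0\le\eps<1$ and $\theta:=\frac12\sqrt{3+\eps}$.
\begin{enumerate}
\item For every SPD matrix $A$ and every $\delta\in(0,1)$, with $k=N(D_\eps)$,
\[
N(D_1)\le \frac k\theta+17k^{1/3}\qquad\text{and}\qquad N(D_1)\le 8\lceil k/6\rceil+2 .
\]
\item There are $c_0>0$ and $k_0$, depending only on $\eps$, with the following property. For every $\delta\in(0,1)$ and every integer $k\ge k_0$, there is an SPD matrix for which the worst-case count $N(D_\eps)$ is at most $k$, while for some reduced error $\e$,
\[
N(D_1;\e)\ge\frac k\theta+c_0k^{1/3}.
\]
\end{enumerate}
\end{theorem}

The second theorem compares preconditioners that share the same diagonal blocks.

\begin{theorem}[Comparison with block-triangular and block-LDU]\label{thm:tri}
Let $\eps>0$ and $P\in\{L_\eps,U_\eps,M_\eps\}$. There is a constant $C$, depending only on $\eps$, such that for every SPD matrix $A$ and every $\delta\in(0,1)$, with $N=N(P)$,
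\[
\min\Big\{2,\,1+\frac1\eps\Big\}N-CN^{1/3}\ \le\ N(D_\eps)\ \le\ \max\Big\{2,\,1+\frac1\eps\Big\}N+CN^{1/3}.
\]
For each fixed $\delta$, both $2$ and $1+1/\eps$ are limits of the worst-case ratio $N(D_\eps)/N(P)$ along sequences of SPD matrices with $N(P)\to\infty$.
\end{theorem}

Two simpler bounds concern the possible loss from the exact Schur complement, and the other choice of sign considered in \cite{SO}.

\begin{proposition}\label{prop:loss}
Let $A$ be SPD, and let $\Lambda$ be the largest eigenvalue of $D_0^{-1}A$.
\begin{enumerate}
\item $N(D_0)\le\lceil\sqrt\Lambda\,\rceil\,(N(D_1)+3)$. For each fixed $\delta$ there are matrices with $\Lambda\to\infty$ whose worst-case counts satisfy $N(D_0)/N(D_1)\sim\frac12\sqrt\Lambda$.
\item For $D_-:=\diag(A_{11},-S_{22})$, we have $N(D_1)\le N(D_-)+3$.
\end{enumerate}
\end{proposition}

\subsection{Discussion}\label{sec:disc}

On an SPD system, replacing $A_{22}$ by $S_{22}$ in a block-diagonal preconditioner saves asymptotically at most $1-\sqrt3/2\approx13.4\%$ of the iterations, while the loss can be an unbounded factor. This bears on the question in \cite{SO} of whether the Schur complement is in some sense the optimal (2,2)-block. The constant $17$ in Theorem \ref{thm:jac} has not been optimized, and the second bound in part 1 is the better one for moderate counts.

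The number $\sqrt3/2$ comes from the saddle-point case. The proof uses rational functions with poles at $e^{\pm\mathrm i\pi/3}$, which are the nonreal eigenvalues of $D_0^{-1}A$ when $A_{22}=\mathbf0$. The value of $\theta$ is the sine of their argument.

Figure 2.2 of \cite{SO} shows a ratio of block-diagonal to block-triangular counts that is large for small $\eps$, is $2$ at $\eps=1$, and is close to $1$ beyond. The function $1+1/\eps$ in Theorem \ref{thm:tri} has this shape. However, that experiment uses GMRES on an indefinite matrix, so the theorem does not apply to it directly.

Definiteness cannot be dropped from Theorem \ref{thm:jac}. Take $A_{11}=I$, $A_{12}=A_{21}=\diag(\gamma_i)$ with $\gamma_i>0$, and $A_{22}=-aI$, and let $a\to0^+$. The spectrum of $D_-^{-1}A$ collapses to two nonzero points. With the preconditioner $\diag(A_{11},-A_{22})$, the spectrum multiplied by $\sqrt a$ tends to the arbitrary symmetric set $\{\pm\gamma_i\}$. The gain in MINRES iterations is therefore unbounded.

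The next example shows that Theorem \ref{thm:tri} does not extend to arbitrary approximations of $S_{22}$.

\begin{example}[Block-diagonal can be arbitrarily faster than block-triangular]
Fix $a>1$. For $t\in[1,a]$, put $d=a+a^{-1}-t-t^{-1}\ge0$ and
\[
\mathbf u=\sqrt{\frac d{1+t}}\begin{bmatrix}\sqrt t\\1\end{bmatrix},\qquad
A(t)=\begin{bmatrix}1&\mathbf u^T\\\mathbf u&\diag(t,t^{-1})+\mathbf u\mathbf u^T\end{bmatrix}.
\]
This matrix is SPD with Schur complement $\diag(t,t^{-1})$. It has determinant $1$, and $\operatorname{tr}A(t)=\operatorname{tr}A(t)^{-1}=1+a+a^{-1}$. Its eigenvalues are thus $a^{-1},1,a$ for every $t$.

Let $A$ be the blockwise direct sum of $A(t)$ over a fine grid of $t$, and approximate $S_{22}$ by $I$. Block-diagonal CG terminates in three steps. The spectrum of $S_{22}$, however, fills $[a^{-1},a]$ as densely as we please. The lower-bound argument of Proposition \ref{prop:tri} still applies, so the worst-case block-triangular and block-LDU counts grow at least linearly in $a$, by \eqref{eq:cheb} below.
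\end{example}

\subsection{Proofs}\label{sec:proofs}

Let $G:=D_\eps^{-1}A$, which is self-adjoint in the $A$-inner product. Define
\[
\eta(\lambda):=\lambda(1+\eps-\eps\lambda),\qquad
w_\alpha:=(1-\lambda)^2+\frac\eta\alpha,\qquad
\tau_\alpha:=\frac{\eta}{\alpha w_\alpha}\qquad(\alpha>0).
\]
We use two cases:
\[
\phi:=w_1=1-(1-\eps)\lambda(1-\lambda),\qquad w_\eps=1+(1/\eps-1)\lambda .
\]
On a coupled block,
\begin{equation}\label{eq:det}
\det(A-\lambda D_\eps)=s(1-\lambda)^2-(1-s)\eta=s\phi-\eta .
\end{equation}
Let $\ell:=1+1/\eps$, with $\ell=\infty$ if $\eps=0$. The signs of \eqref{eq:det} at $0$, $1$, and $\ell$ show that its roots satisfy $0<\lambda_-<1<\lambda_+<\ell$. Also $\lambda_-\lambda_+=s/(s+\eps(1-s))$.

On $[0,\ell)$ we have $w_\alpha>0$. Moreover,
\begin{equation}\label{eq:tau}
w_\alpha(0)=1,\qquad\tau_\alpha(0)=0,\qquad\tau_\alpha(1)=1,\qquad\tau_\alpha(\lambda_\pm)=\frac{s}{s+\alpha(1-s)} .
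\end{equation}
The last number is the value of $T_\alpha$ on the block. Hence $\tau_\alpha(G)H=HT_\alpha$.

\begin{lemma}[Multiplier principle]\label{lem:mult}
Let $\eps\ge0$, $\alpha>0$, and $w=w_\alpha$.
\begin{enumerate}
\item[(a)] If $N(D_\eps)\le k\le2m$ and some $Q\in\Pi_{2m-k}$ has $|Q/w^m|\le1$ on $\sigma(G)$, then $\nu_\alpha\le m$.
\item[(b)] If $\nu_\alpha<j$ and some $Q\in\Pi_d$ has $|w^jQ|\le1$ on $\sigma(G)$, then $N(D_\eps)\le2j+d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\tau=\tau_\alpha$, $T=T_\alpha$, and $\xi=\lambda(1-\lambda)$. We first show that the second block of $(\xi/w)(G)H$ is zero. This is clear on uncoupled blocks, where $G=1$. On a coupled block, $\xi/w=(1-\tau)\lambda/(1-\lambda)$, the matrix $\tau(G)$ is scalar, and
\[
G(I-G)^{-1}H=(D_\eps-A)^{-1}\begin{bmatrix}0\\s\end{bmatrix}=\begin{bmatrix}-s/\gamma\\0\end{bmatrix}.
\]
Consequently, for all polynomials $q$ and $r$,
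\begin{equation}\label{eq:second}
\text{the second block of }\ \big(q(\tau)+r(\tau)\xi/w\big)(G)\,H\y\ \text{ is }\ q(T)\y .
\end{equation}

Consider the linear map $(q,r)\mapsto w^m\big(q(\tau)+r(\tau)\xi/w\big)$. It takes pairs with $\deg q\le m$ and $\deg r\le m-1$ to polynomials of degree at most $2m$. If the image of a pair is zero, then \eqref{eq:second}, applied to coupled blocks with all $s\in(0,1)$, gives $q=0$, and then $r=0$. Both spaces have dimension $2m+1$, so the map is bijective. The image of $(q,r)$ has the value $q(0)$ at $\lambda=0$.

For (a), choose $p\in\Pi_k$ with $\|p(G)H\y\|_A\le\delta\|H\y\|_A$, and let $(q,r)$ be the preimage of $pQ$. Then $q\in\Pi_m$. By \eqref{eq:second} and \eqref{eq:norm},
\[
\|q(T)\y\|_{S_{22}}\le\|(pQ/w^m)(G)H\y\|_A\le\|p(G)H\y\|_A\le\delta\|\y\|_{S_{22}} .
\]
Maximizing over $\y$ gives the worst-case statement.

For (b), let $q\in\Pi_j$ be $1-t$ times an optimal polynomial for $T$, and set $p=q(\tau)w^jQ\in\Pi_{2j+d}$. For a reduced error,
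\[
\|p(G)H\y\|_A\le\|Hq(T)\y\|_A\le\delta\|H\y\|_A .
\]
In the worst case we choose the min-max polynomial for $T$. Since $\tau(\sigma(G))\subseteq\sigma(T)\cup\{1\}$ and $q(1)=0$, we get $|p|\le\delta$ on $\sigma(G)$.
\end{proof}

For $\eps=\alpha=1$ we have $w\equiv1$, and $Q=1$ recovers the factor-two rule in the form
\begin{equation}\label{eq:two}
2\nu_1-1\le N(D_1)\le2\nu_1+2 .
\end{equation}

The other multipliers are built from incomplete polynomials. Let $\mathcal I_{m,j}$ be the space of real polynomials in $v$ that have degree at most $m$ and are divisible by $v^j$. Lorentz \cite{Lo} proved that uniformly bounded members on $[0,1]$ become negligible to the left of $(j/m)^2$, and this threshold is sharp \cite{SV,KL}. We need a quantitative form of the sharpness, which we derive by the classical arguments of Sturm and Sonin \cite{Sz}.

\begin{lemma}[Existence of multipliers]\label{lem:exist}
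Let $0<\vartheta\le1$, and let $j\ge1$ and $m\ge(j+5j^{1/3})/\vartheta$ be integers. There is $F\in\mathcal I_{m,j}$ with $F(\vartheta^2)=1$ and $|F|\le1$ on $[0,1]$.
\end{lemma}

\begin{proof}
Let $P_{2m}$ be the Legendre polynomial, and put $Y(u)=(1-x^2)^jP_{2m}^{(2j)}(x)$ with $x=\tanh u$. Since $P_{2m}^{(2j)}$ is even, $Y(u)=F_0(\sech^2u)$ for a nonzero $F_0\in\mathcal I_{m,j}$. The associated Legendre equation reads
\[
Y''+VY=0,\qquad V(u)=2m(2m+1)\sech^2u-4j^2,
\]
and $V$ increases on $(-\infty,0]$.

Choose $u_0\le0$ with $\sech u_0=\vartheta$, and let $a=j^{-2/3}\le1$. Then $\sech(u_0-a)\ge e^{-a}\vartheta$ and $m\vartheta\ge j(1+5a)$. Also
\[
(1+5a)^2\ge(1+2a)^2(1+\tfrac52a)\ge e^{2a}(1+\pi^2a/4).
\]
It follows that $V\ge\pi^2j^2a=\pi^2/a^2$ on $[u_0-a,u_0]$. By Sturm comparison, $Y$ has a zero $u_1$ in this interval.

Since $Y(-\infty)=0$, the function $Y^2$ attains a positive maximum over $(-\infty,u_1]$ at some $u_*<u_1$. We claim $V(u_*)>0$. Otherwise $Y^2$ would be convex on $(-\infty,u_*]$ with zero slope at $u_*$, hence nonincreasing there, which is impossible. On $[u_*,0]$ the function $Y^2+(Y')^2/V$ has derivative $-V'(Y')^2/V^2\le0$. Thus $|Y|\le|Y(u_*)|$ on all of $(-\infty,0]$.

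So $|F_0|$ attains its maximum over $[0,1]$ at $v_*=\sech^2u_*\le\vartheta^2$. Take $F(v)=F_0(v_*v/\vartheta^2)/F_0(v_*)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:jac}, part 1]
The minimum of $\phi$ on $\mathbb R$ is $\phi(1/2)=\theta^2$. Let $j=\lceil k/2\rceil$ and $m=\lceil(j+5j^{1/3})/\theta\rceil$, and take $F$ from Lemma \ref{lem:exist} with $\vartheta=\theta$. Then
\[
F(\theta^2/\phi)=Q/\phi^m,\qquad Q\in\Pi_{2(m-j)}\subseteq\Pi_{2m-k},
\]
and this function has modulus at most $1$ on $\mathbb R$. Lemma \ref{lem:mult}(a) gives $\nu_1\le m$. By \eqref{eq:two} and $1/\theta\le2/\sqrt3$,
\[
N(D_1)\le2m+2\le\frac{k+1+10k^{1/3}}\theta+4\le\frac k\theta+17k^{1/3}.
\]

For the second bound, note that $x=1/\phi$ lies in $(0,4/3]$, where $0\le x^3(4-3x)\le1$. With $i=\lceil k/6\rceil$, the $i$th power of this function is $Q/\phi^{4i}$ with $Q\in\Pi_{2i}\subseteq\Pi_{8i-k}$. Hence $\nu_1\le4i$, and \eqref{eq:two} applies again.
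\end{proof}

For the examples below we use a standard fact. If a finite set fills an interval $[a,\kappa a]$, $a>0$, densely enough, its worst-case count is that of the Chebyshev polynomial for the interval. As $\kappa\to\infty$, this count is
\begin{equation}\label{eq:cheb}
(1+o(1))\,\tfrac12\sqrt\kappa\,\arccosh(1/\delta).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:tri}]
By Proposition \ref{prop:tri} we may replace $N(P)$ by $\nu=\nu_\eps$. Let $k=N(D_\eps)$ and $w=w_\eps$. This $w$ is affine, with $w(0)=1$ and $w(\ell)=\eps^{-2}$.

Suppose $\eps\le1$. Then $w\ge1$ on $\sigma(G)$, so Lemma \ref{lem:mult}(a) with $Q=1$ gives $\nu\le\lceil k/2\rceil$. For the other direction, let $j=\nu+1$ and $m=\lceil(j+5j^{1/3})/\eps\rceil$, and take $F$ from Lemma \ref{lem:exist} with $\vartheta=\eps$. Then $F(\eps^2w)=w^jQ$ with $Q\in\Pi_{m-j}$, and $\eps^2w\in(0,1]$ on $\sigma(G)$. Lemma \ref{lem:mult}(b) gives
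\[
k\le j+m=(1+1/\eps)\nu+\mathcal O(\nu^{1/3}).
\]

Suppose $\eps\ge1$. Then $0<w\le1$ on $\sigma(G)$, so Lemma \ref{lem:mult}(b) with $Q=1$ gives $k\le2\nu+2$. Now let $j=\lceil k/(1+\eps)\rceil$ and $m=\lceil\eps(j+5j^{1/3})\rceil$, and take $F$ with $\vartheta=1/\eps$. Then $F(\eps^{-2}/w)=Q/w^m$ with $Q\in\Pi_{m-j}$, and $\eps^{-2}/w\in(0,1]$ on $\sigma(G)$. Since $m+j\ge k$, we have $m-j\le2m-k$. Lemma \ref{lem:mult}(a) gives
\[
\nu\le m=\frac{\eps k}{1+\eps}+\mathcal O(k^{1/3}),
\]
and the error term is $\mathcal O(\nu^{1/3})$ because $k\le2\nu+2$.

To approach the ratio $1+1/\eps$, choose coupled blocks so that $\sigma(T_\eps)$ fills $[t_0,1]$ densely. Then $\sigma(G)$ fills $[\lambda_-,\lambda_+]$, where $\lambda_\pm$ are the roots belonging to $t_0$. The condition numbers of the two intervals are $1/t_0$ and $\lambda_+^2/t_0$. As $t_0\to0$ we have $\lambda_+\to\ell$, so \eqref{eq:cheb} gives $k/\nu\to\ell$.

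To approach the ratio $2$, take $n$ coupled blocks, fix distinct $s_1,\dots,s_{n-1}$, and let $s_n\to0$. A polynomial in $\Pi_{2n-3}$ that is bounded by $\delta$ at the $2n-2$ fixed eigenvalues of $G$ has bounded coefficients. It therefore exceeds $\delta$ at $\lambda_-(s_n)$ once $s_n$ is small. Thus $2n-2\le k\le2n$. In the same way $n-1\le\nu\le n$. Let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:loss}]
Let $\eps=0$, $r=\lceil\sqrt\Lambda\,\rceil$, and $\lambda=r^2\sin^2u$. The Fej\'er kernel $f(\lambda)=\big(\sin ru/(r\sin u)\big)^2$ belongs to $\Pi_{r-1}$, and $0\le f\le\min\{1,1/\lambda\}$ on $(0,r^2]$. Since $\phi\le\max\{1,\lambda^2\}$ there, we have $\phi f^2\le1$. Lemma \ref{lem:mult}(b), with $\alpha=1$, $j=\nu_1+1$, and $Q=f^{2j}$, gives $N(D_0)\le2jr$. By \eqref{eq:two}, $2j\le N(D_1)+3$.

If $\sigma(T_1)$ fills $[s_0,1]$ densely, then $\sigma(G)$ fills $[1/\Lambda,\Lambda]$, where $\Lambda+1/\Lambda=1+1/s_0$. Equations \eqref{eq:cheb} and \eqref{eq:two} give the stated ratio as $s_0\to0$.

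For part 2, set $w=1+\lambda-\lambda^2$, $\tau=\lambda/w$, and $\xi=\lambda(1+\lambda)$. On a coupled block $\det(A-\lambda D_-)=sw-\lambda$, so $\tau=s$ at both roots, and again $\xi/w=(1-\tau)\lambda/(1-\lambda)$. An uncoupled block in the second component has eigenvalue $-1$, where $\tau=1$ and $\xi=0$. The proof of Lemma \ref{lem:mult}(a) therefore applies to $D_-^{-1}A$, which is also $A$-self-adjoint, with $T=T_1$. The spectrum lies in $(-\infty,-1]\cup(0,1]$, where $|w|\ge1$. Taking $Q=1$ gives $\nu_1\le\lceil N(D_-)/2\rceil$, and \eqref{eq:two} completes the proof.
\end{proof}

It remains to prove part 2 of Theorem \ref{thm:jac}. From now on $0\le\eps<1$, $\theta=\frac12\sqrt{3+\eps}$, and $\tau=\tau_1=\eta/\phi$. We first show that multipliers of smaller degree do not exist, and then turn this obstruction into a matrix. Inequality \eqref{eq:lorentz} below is the classical growth estimate for incomplete polynomials \cite{KL,SV}.

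\begin{lemma}[Nonexistence of multipliers]\label{lem:none}
Let $1\le j<n$ and $\beta=j/n$. Let $\mathcal R$ be the set of functions $Q/\phi^n$ with $Q\in\Pi_{2(n-j)}$.
\begin{enumerate}
\item[(a)] If $\beta\ge\theta$, every $R\in\mathcal R$ has $\max_{[0,1]}|R|\ge\exp\big(\frac23n(\beta^2-\theta^2)^{3/2}\big)$.
\item[(b)] There are $c_0>0$ and $n_0$, depending only on $\eps$, such that the following holds when $n\ge n_0$ and $\theta-c_0n^{-2/3}\le\beta\le\theta$. There are distinct points $z_1,\dots,z_r\in(0,1)$, where $r\in\{2(n-j)+1,\,2(n-j)+2\}$, and weights $\pi_l>0$ such that
\[
\sum_l\pi_l<1\qquad\text{and}\qquad\sum_l\pi_l|R(z_l)|\ge1\quad\text{for all }R\in\mathcal R .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The polynomial $(1-z)Q(z)+zQ(1-z)$ is invariant under $z\mapsto1-z$ and has degree at most $2(n-j)+1$. It is thus a polynomial in $\phi$ of degree at most $n-j$. Hence
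\begin{equation}\label{eq:symm}
(1-z)R(z)+zR(1-z)=F\big(\theta^2/\phi(z)\big),\qquad F\in\mathcal I_{n,j},\quad F(\theta^2)=1 .
\end{equation}
The map $z\mapsto\theta^2/\phi(z)$ takes $[0,1/2]$ bijectively onto $[\theta^2,1]$.

Define
\[
\Phi(v)=\operatorname{Re}\int_{\beta^2}^v\sqrt{\frac{z-\beta^2}{z-1}}\,\frac{dz}z ,
\]
where the root is analytic off $[\beta^2,1]$ and tends to $1$ at infinity. The residues are real, so $\Phi$ is single valued. It vanishes on $[\beta^2,1]$ and is harmonic elsewhere, except that it behaves like $\beta\log|v|$ at $0$ and like $\log|v|$ at infinity. For nonzero $Z\in\mathcal I_{n,j}$, the function $\log|Z|-n\Phi$ is therefore subharmonic on the complement of $[\beta^2,1]$ in the Riemann sphere. The maximum principle gives
\begin{equation}\label{eq:lorentz}
|Z(v)|\le e^{n\Phi(v)}\max_{[\beta^2,1]}|Z| .
\end{equation}
From the integral, $\Phi(v)\le-\frac23(\beta^2-v)^{3/2}$ for $0<v\le\beta^2$. Taking $Z=F$ and $v=\theta^2$ in \eqref{eq:lorentz} and using \eqref{eq:symm} proves (a).

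For (b), let $Z$ be the monic polynomial of degree $n$ in $\mathcal I_{n,j}$ with least maximum norm on $[0,1]$, rescaled to have norm $1$. By the alternation theorem, it takes the values $\pm1$ alternately at $n-j+1$ points $v_0<\dots<v_{n-j}$ of $(0,1]$. We claim that $|Z|<1$ on $[0,\theta^2]$ if $c_0\le1/2$ is small and $n$ is large.

For large $n$ and $|v-\beta^2|\le2n^{-2/3}$, the integral gives $n|\Phi(v)|\le C$, with $C$ depending only on $\eps$. By \eqref{eq:lorentz} and Cauchy's estimate, $|Z''|\le C_1n^{4/3}$ on $|v-\beta^2|\le n^{-2/3}$, where $C_1$ also depends only on $\eps$.

Suppose that $|Z(v_*)|=1$ for some $v_*\le\theta^2$, and put $x=2c_0n^{-2/3}$. By \eqref{eq:lorentz}, $v_*\ge\beta^2$, and $v_*\le\theta^2\le\beta^2+x$. Since $v_*$ is an interior extremum, $Z'(v_*)=0$. Taylor's theorem and \eqref{eq:lorentz} now give
\[
1-8C_1c_0^2\le|Z(\beta^2-x)|\le\exp\big(-\tfrac23(2c_0)^{3/2}\big).
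\]
This is false for small $c_0$, which proves the claim. In particular $v_0>\theta^2$.

Lagrange interpolation gives $F(\theta^2)=\sum_ia_iF(v_i)$ for every $F\in\mathcal I_{n,j}$, where
\[
a_i=\Big(\frac{\theta^2}{v_i}\Big)^j\prod_{l\ne i}\frac{\theta^2-v_l}{v_i-v_l}.
\]
The $a_i$ are nonzero and alternate in sign, so $\sum_i|a_i|=|Z(\theta^2)|<1$. Write $v_i=\theta^2/\phi(x_i)$ with $x_i\in(0,1/2]$. By \eqref{eq:symm}, every $R\in\mathcal R$ satisfies
\[
1\le\sum_i|a_i|\big((1-x_i)|R(x_i)|+x_i|R(1-x_i)|\big).
\]
The points $x_i$ and $1-x_i$, merged if $x_i=1/2$, and their coefficients in this sum are the required points and weights.
\end{proof}

The next lemma converts the size of the functions in $\mathcal R$ into fast convergence for $D_\eps$. Passing to the complementary set of nodes is a familiar device for discrete extremal polynomials; see \cite{BK} for their role in CG convergence.

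\begin{lemma}[Duality]\label{lem:dual}
Let $A$ consist of $n$ coupled blocks with distinct $s_1,\dots,s_n$. Put
\[
\omega(s)=\prod_i\Big(1-\frac s{s_i}\Big),\qquad
\rho_i=\frac1{|s_i\omega'(s_i)|}=\prod_{l\ne i}\frac{s_l}{|s_l-s_i|},\qquad\mu_i=\lambda_-(s_i).
\]
Let $1\le j<n$ and $E=E_{2j}(\sigma(G))$. There are $Q\in\Pi_{2(n-j)-1}$ and real numbers $c_\mu$ with
\begin{equation}\label{eq:dual1}
\frac{Q(z)}{\phi(z)^n}=\omega(\tau(z))\sum_{\mu\in\sigma(G)}\frac{c_\mu}{1-z/\mu},\qquad\sum_\mu|c_\mu|=\frac1E .
\end{equation}
The function $R=(1-z)Q/\phi^n$ belongs to $\mathcal R$ and satisfies
\begin{equation}\label{eq:dual2}
\frac1E\ge\sum_i\rho_i|R(\mu_i)| .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:det} and \eqref{eq:tau}, $G$ has $2n$ distinct eigenvalues and $\prod_\mu(1-z/\mu)=\phi^n\omega(\tau)$. Take $J$ as in \eqref{eq:green}, and let $Q=\prod_{\mu\notin J}(1-z/\mu)$. Expanding $\prod_{\mu\in J}(1-z/\mu)^{-1}$ in partial fractions gives \eqref{eq:dual1}, with $c_\mu=0$ for $\mu\notin J$.

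Letting $z\to\mu_i$ in \eqref{eq:dual1} yields
\[
|c_{\mu_i}|=\rho_i\,\frac{|Q(\mu_i)|}{\phi(\mu_i)^n}\cdot\frac{\tau(\mu_i)}{\mu_i|\tau'(\mu_i)|}.
\]
On $(0,1)$ we have $0<z\eta'/\eta\le1$ and $\phi\ge1-z$. Therefore
\[
0<\frac{z\tau'}\tau=\frac{(1-z)^2}\phi\Big(\frac{z\eta'}\eta+\frac{2z}{1-z}\Big)\le\frac{1-z^2}\phi\le\frac1{1-z}.
\]
Thus $|c_{\mu_i}|\ge\rho_i|R(\mu_i)|$, and summing gives \eqref{eq:dual2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:jac}, part 2]
Take $c_0$ from Lemma \ref{lem:none}(b), and set $j=\lfloor k/2\rfloor$ and $n=\lfloor j/\theta+c_0j^{1/3}\rfloor$. For large $k$ that lemma applies and gives points $z_l$ and weights $\pi_l$. Since $j/n\to\theta>3/4$, we also have $2r+1\le n$ for large $k$. Because $\sum_l\pi_l<1$, we can choose $g>0$ with
\begin{equation}\label{eq:g}
1+g\sum_l\pi_l<\frac1\delta<1+g .
\end{equation}

The function $\tau$ increases from $0$ to $1$ on $[0,1]$, so the numbers $\tau(z_l)$ are distinct points of $(0,1)$. For a small parameter $u>0$ and constants $b_l>0$, form $A$ from $n$ coupled blocks whose values of $s$ are:
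\begin{itemize}
\item the single value $u$;
\item the $r$ pairs $\tau(z_l)$, $\tau(z_l)+b_lu$;
\item $n-2r-1$ further fixed points of $(0,1)$, distinct from each other and from the $\tau(z_l)$.
\end{itemize}

Let $u\to0$ in the product that defines $\rho_i$. For the value $u$ we get $\rho_i\to1$. For every other value the product contains a factor of order $u$, so $\rho_i\to0$ for the unpaired fixed points. For a member of the $l$th pair, this factor is offset by a factor of order $1/(b_lu)$ from its partner. Both members then have the same limit $C_l/b_l$, where $C_l>0$ does not depend on the constants $b_1,\dots,b_r$. Choose $b_l$ so that $C_l/b_l=g\pi_l/2$.

By \eqref{eq:green} and \eqref{eq:g},
\[
\frac1{E_{n-1}(\sigma(T_1))}=\sum_i\rho_i\ \longrightarrow\ 1+g\sum_l\pi_l<\frac1\delta .
\]
For small $u$ the worst-case value of $\nu_1$ is therefore $n$. By \eqref{eq:two}, some reduced error has $N(D_1;\e)\ge2n-1$, and $2n-1\ge k/\theta+c_0k^{1/3}$ for large $k$.

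Suppose that $E_{2j}(\sigma(G))>\delta$ along a sequence $u\to0$, and let $R_u\in\mathcal R$ be given by Lemma \ref{lem:dual}. The eigenvalues $\mu_i$ of the $l$th pair tend to $z_l$, and that of the value $u$ tends to $0$. By \eqref{eq:dual2}, the values $R_u(z_l)$ remain bounded. The numerators have degree at most $2(n-j)<r$, so a subsequence converges to some $R\in\mathcal R$. Passing to the limit in \eqref{eq:dual2} gives
\[
\frac1\delta\ge|R(0)|+g\sum_l\pi_l|R(z_l)|\ge1+g,
\]
contrary to \eqref{eq:g}. Hence the worst-case count satisfies $N(D_\eps)\le2j\le k$ for all small $u$.
\end{proof}

\section{Application to diffusion with weak absorption}\label{sec:app}

The matrices just constructed are artificial, but the leading constant is attained by a standard discretization. Consider
\[
-u''+\sigma_au=f\quad\text{on }(0,1),\qquad u'(0)=u'(1)=0,
\]
with constant absorption $\sigma_a>0$. Use linear finite elements with a lumped mass matrix on $2n$ equally spaced nodes, so that $h=1/(2n-1)$. Up to a scalar factor, the matrix is
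\[
A=(1+\zeta)\Delta-W,\qquad\zeta=\sigma_ah^2/2,
\]
where $W$ is the adjacency matrix of the path and $\Delta=\diag(1,2,\dots,2,1)$. Put the odd nodes in the first block and the even nodes in the second.

\begin{theorem}\label{thm:diff}
Fix $0\le\eps<1$, $\delta\in(0,1)$, and $0<\sigma_a<1-\delta^2$. Both in the worst case, and for a unit source at the last node with zero initial guess,
\[
N(D_1)=2n,\qquad N(D_\eps)=\sqrt{3+\eps}\;n+\mathcal O\big(n^{1/3}\log^{2/3}n\big)\quad\text{as }n\to\infty .
\]
\end{theorem}

\begin{proof}
Let $\mathbf b$ be the unit vector at node $2n$. Its first block is zero, so the initial error $\mathbf x=A^{-1}\mathbf b$ is reduced. Since $D_1$ is diagonal, the iterate $\mathbf x_k$ vanishes at node $1$ for $k<2n$. Writing $a=\mathbf b^T\mathbf x_k$, the Cauchy--Schwarz inequality along the path gives $\mathbf x_k^TA\mathbf x_k\ge ha^2$. Hence
\[
\|\mathbf x\|_A^2-\|\mathbf x-\mathbf x_k\|_A^2\le2a-ha^2\le\frac1h,\qquad
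\|\mathbf x\|_A^2\ge\frac{(\mathbf b^T\mathbf1)^2}{\mathbf1^TA\mathbf1}=\frac1{\sigma_ah}.
\]
The squared relative error is at least $1-\sigma_a>\delta^2$, so $N(D_1)=2n$. Theorem \ref{thm:jac} now gives $N(D_\eps)\ge2\theta n-\mathcal O(n^{1/3})$.

For the upper bound, the eigenvalues of $\Delta^{-1}W$ are $\cos(i\pi h)$, $0\le i\le2n-1$. These are the zeros of $\Psi(x)=(x^2-1)\,\mathcal U_{2n-2}(x)$, where $\mathcal U$ denotes the Chebyshev polynomial of the second kind. The form \eqref{eq:normal} thus has $n$ coupled blocks with $\gamma_i=\cos(i\pi h)/(1+\zeta)$, $0\le i<n$, and
\[
\omega(1-\gamma^2)=\frac{\Psi((1+\zeta)\gamma)}{\Psi(1+\zeta)}.
\]
We have $|\Psi|\le1$ on $[-1,1]$, $\Psi$ increases on $[1,\infty)$, and $\Psi(1+\zeta)\ge2\zeta(2n-1)=\sigma_ah$. It follows that $|\omega|\le2n/\sigma_a$ on $[0,1]$. By Markov's inequality, $|\omega'|\le4n^3/\sigma_a$ there.

From $\tau=1-(1-z)^2/\phi$ and $\phi\ge3/4$, we get $|\tau'|\le8$ on $[0,2]$. Let $z\in[0,1]$ and $\mu\in\sigma(G)$. Then
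\[
\frac{|\omega(\tau(z))|}{|1-z/\mu|}\le\frac{64n^3}{\sigma_a}.
\]
For $\mu\le2$ this follows from $\omega(\tau(\mu))=0$ and the two derivative bounds. For $\mu>2$ it follows from $|1-z/\mu|\ge1/2$.

Insert this bound in \eqref{eq:dual1}, and apply Lemma \ref{lem:none}(a) to $Q/\phi^n$. For $\theta n\le j<n$ we obtain
\[
E_{2j}(\sigma(G))\le\frac{64n^3}{\sigma_a}\exp\Big(-\tfrac23n\big((j/n)^2-\theta^2\big)^{3/2}\Big).
\]
The right side is at most $\delta$ for some $j=\theta n+\mathcal O(n^{1/3}\log^{2/3}n)$.
\end{proof}

On this problem block Jacobi needs as many iterations as there are unknowns, and the exact Schur complement needs asymptotically $86.6\%$ of that number. By Theorem \ref{thm:jac}, no family of SPD matrices with growing counts does asymptotically better.

\section{Conclusions}

For SPD matrices, the two effects observed in \cite{SO} have sharp limits. An exact Schur complement in a block-diagonal preconditioner improves on block Jacobi by an asymptotic factor of at most $2/\sqrt3$, and it can be worse by an unbounded factor. With the approximation $S_\eps$, $\eps>0$, block-diagonal preconditioning takes asymptotically between $2$ and $1+1/\eps$ times as many iterations as block-triangular preconditioning.

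These results assume an exact solve with $A_{11}$ and a (2,2)-block from the family $S_\eps$. They do not cover rescaled Schur complements, and they do not identify an optimal (2,2)-block. We have also determined the largest loss in Proposition \ref{prop:loss} only to within a factor of two. Lemma \ref{lem:mult}(b) reduces upper bounds for that loss to a weighted polynomial extremal problem, which may give the exact constant.

\end{document}
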